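# The Nyquist Limit for Markov Approximation of Gauss Markov Random Fields at Coarse Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gauss Markov random field (GMRF) generally stops being Markov when its resolution is reduced. We determine how fast the interaction coefficients of the coarse field can be made to decay. The transformations considered are local, commute with coarse translations, and produce one number per coarse site.

For the isotropic first order GMRF of mass $m>0$ in dimension $d\ge2$, with reduction factor $n$, the best exponential rate is $n\,\mathrm{arccosh}(2+m^2/2-\cos(\pi/n))$. The bound covers nonlinear and randomized transformations, provided that a coarse value remains correlated with arbitrarily distant pixels. The coefficients are then those of the best linear interpolator. Block averaging with suitable white noise attains the bound, with an absolute prefactor.

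At zero mass the same holds among linear transformations with nonzero gain at frequency zero. At the Gaussian fixed point the best rate is the Nyquist frequency $\pi$, and the Bell–Wilson transformation attains it. Finally, for a GMRF of any order whose symbol has no factor in common with its aliases, we characterize the supremum of the rate over linear transformations whose filter is coprime to the symbol.

## 1 Introduction

GMRF models are useful in image analysis because a pixel interacts directly with only a few others. Multiresolution algorithms need the same property at every level of a pyramid, but it is usually destroyed by subsampling or averaging [14], [17]. Lakshmanan and Derin [14] therefore replaced the coarse field by a GMRF with matching covariances. Krishnamachari and Chellappa [13] obtained such approximations by minimizing Kullback-Leibler (KL) distances, tabulated the error against the order of the model, and applied the models to texture segmentation. They worked with subsampling and mentioned other pyramids as alternatives. This leads to a design question. If the resolution transformation may be chosen freely, how nearly Markov can the coarse field be made?

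In statistical mechanics this is the question of the most local block spin transformation. Bell and Wilson [1] added white noise to the block averages of a Gaussian field and tuned its variance numerically. Hasenfratz and Niedermayer [9] used the resulting fixed point as their perfect lattice Laplacian, and reported couplings falling off like $\exp(-3.44|r|)$. Bietenholz [3] extended the numerical study to positive mass, other lattices and spline kernels. These works compare transformations within small families. Information theoretic selection rules, aimed in part at suppressing long range couplings, were proposed in [2], [11], [15].

The rigorous results that we know of fix a transformation and prove decay at some positive exponential rate. Examples are the estimates of Gawędzki and Kupiainen [5], the Green function bounds presented in [4], and the results of Owhadi [16] and of Schäfer, Sullivan and Owhadi [19]. The superexponential estimates in [10] concern the localization of basis functions, which is a different quantity. We know of no earlier bound on what an arbitrary transformation can achieve, and of no proof of optimality in dimension two or more.

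In this paper we solve the problem for scalar coarse fields produced by local, translation covariant rules. There are three results.

1. For the isotropic first order GMRF with mass $m>0$, $d\ge 2$ and reduction factor $n\ge2$, the coarse interpolation coefficients cannot decay at a rate larger than
$$\gamma_*=n\,\mathrm{arccosh}\Big(2+\frac{m^2}{2}-\cos\frac\pi n\Big).\tag{1}$$
The rule may be nonlinear and random, but a coarse value must remain correlated with distant pixels. For $m=0$ the bound holds for linear rules with nonzero gain at frequency zero (Theorem 1).

2. Block averaging with an explicit amount of white noise attains (1), with a prefactor independent of $d$, $n$ and $m$ (Theorem 2). In particular the perfect Laplacian of [1], [9] has rate exactly $\pi$, and no bounded, compactly supported linear kernel of nonzero integral does better.

3. Let the symbol of a GMRF of any order be coprime to its aliases. Then the supremum of the rate over linear rules with filter coprime to the symbol is the threshold of a factorization problem on the complex zeros of the symbol (Theorem 3). For nearly critical models with a single nondegenerate spectral peak, its scaling limit depends only on the mass and on the Nyquist radius of the sampling lattice.

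Several of the ideas have precedents. The folded branches of the coarse spectrum are described in [3], [9], and our bound comes from the point where two branches cross. It is analogous to Kohn's explanation of the decay of Wannier functions by complex band degeneracies [12]. The spectral representation in Section 3 is the usual transfer matrix representation. The construction in Section 5 is an application of the Oka principle.

Section 2 defines the transformations and the decay rate, and relates the rate to the KL error. Section 3 proves the upper bound, and Section 4 shows that it is attained. Section 5 treats models of arbitrary order, and Section 6 gives a summary.

## 2 GMRFs and Local Resolution Transformations

### 2.1 The Fine Resolution Model

Throughout, $d\ge2$, $\mathbb T=\mathbb R/2\pi\mathbb Z$, and integrals over tori use normalized measure. A GMRF is a centered stationary Gaussian field $X$ on $\mathbb Z^d$ with power spectrum $1/P$, where the *symbol* $P$ is a positive even trigonometric polynomial. Factors of trigonometric polynomials are taken in the ring of complex Laurent polynomials in $z_j=e^{ik_j}$.

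The isotropic first order model of mass $m$ is
$$P(k)=m^2+\sum_{j=1}^d(2-2\cos k_j).\tag{2}$$
Its interaction parameter is $\theta=1/(2d+m^2)$.

This symbol is irreducible. Indeed, $z_1P$ is a quadratic in $z_1$ whose extreme coefficients are nonzero constants. If it factored, its roots would be monomials in the other variables, and its middle coefficient would have at most two terms. That coefficient has at least three. The same argument applies when the summands in (2) carry positive weights.

### 2.2 Local Transformations

Let $\Lambda\subset\mathbb Z^d$ be a sublattice of finite index. A *local transformation* has the form
$$Y_s=\varphi\big((X_{s+a})_{a\in B},W_s\big),\qquad s\in\Lambda .$$
Here $B$ is a finite window of any size, $\varphi$ is real valued and measurable, and $W$ is a stationary, finitely dependent field on $\Lambda$, independent of $X$. We assume that $Y_s$ has mean zero and finite variance.

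Let $\sum_{a\in B} h_aX_a$ be the least squares linear estimate of $Y_0$ from the window, and put
$$h(k)=\sum_a h_ae^{ia\cdot k},\qquad H(k)=h(k)h(-k).$$
We call the transformation *faithful* if $h$ and $P$ have no common factor. Some condition of this kind is necessary, since otherwise $Y$ could be pure noise.

The cross spectrum of $Y_0$ with $X$ is $h/P$. For irreducible $P$, faithfulness therefore says exactly that $Y_0$ is correlated with infinitely many pixels. Subsampling is faithful. So is block averaging, since every irreducible factor of its filter vanishes somewhere on $\mathbb T^d$.

The transformation is *linear* if $Y_s=\sum h_aX_{s+a}+W_s$ with $W$ Gaussian. Let
$$G=\{g\in\mathbb T^d: g\cdot s\in2\pi\mathbb Z\text{ for all }s\in\Lambda\}$$
be the group of aliases. The spectrum of a linear transformation is the $G$-invariant function
$$S(k)=\frac1{|G|}\sum_{g\in G}\frac{H(k+g)}{P(k+g)}+N(k),\tag{3}$$
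where the noise spectrum $N$ is a nonnegative, even, $G$-invariant trigonometric polynomial.

In Sections 3 and 4 we take $\Lambda=n\mathbb Z^d$, identify it with $\mathbb Z^d$, and use the coarse frequency $\xi=nk$. We treat two cases of (2).

**Case 1: Positive mass.** Here $m>0$, $2\le n<\infty$, and all faithful local transformations are allowed.

**Case 2: Zero mass.** Here $m=0$, $2\le n\le\infty$, and linear transformations with $h(0)\neq0$ are allowed. The coarse field is specified by its spectrum, and is an intrinsic field when $d=2$. The value $n=\infty$ means blocking from the continuum:
$$S(\xi)=\sum_{l\in\mathbb Z^d}\frac{H(\xi+2\pi l)}{|\xi+2\pi l|^2}+N(\xi),$$
where $h$ is the Fourier transform of a real bounded kernel of compact support. In this case we set $\gamma_*=\pi$, the limit of (1).

### 2.3 Decay Rate and Markov Approximation

Let $S$ be the spectrum of $Y$, and let $Q_r$, $r\in\Lambda$, be the Fourier coefficients of $Q=1/S$. The best linear interpolator of $Y_0$ from the other sites has coefficients $\theta_r=-Q_r/Q_0$. For Gaussian $Y$, the $Q_r$ are the couplings of the coarse energy function.

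Given a norm on $\mathbb R^d$, define the *decay rate*
$$\gamma(Y)=\liminf_{\|r\|\to\infty}\frac{-\log|Q_r|}{\|r\|},$$
with $\gamma(Y)=0$ if $Q$ is not integrable. In Sections 3 and 4 the norm is $|r|_\infty$ in coarse units, which corresponds to square neighborhoods.

The KL fit of [13] depends only on $S$. The KL distance per site from the Gaussian field with spectrum $S$ to the GMRFs of radius $R$ is
$$D(R)=\inf_{P'}\ \frac12\int\big(SP'-1-\log SP'\big),$$
where $P'$ ranges over the symbols with frequencies $r\in\Lambda$, $\|r\|\le R$.

**Proposition 1.** *If $S$ is continuous and positive, then*
$$\liminf_{R\to\infty}\frac{-\log D(R)}R=2\gamma(Y).$$

**Proof:** If $0<\gamma<\gamma(Y)$, truncating the series of $Q$ gives $SP'=1+O(e^{-\gamma R})$ uniformly. Hence $D(R)=O(e^{-2\gamma R})$.

Conversely, $x-1-\log x\ge(\sqrt x-1)^2$ and $|x-1|\le2|\sqrt x-1|+(\sqrt x-1)^2$. Since $D(R)$ is bounded, these give $\inf_{P'}\|Q-P'\|_1\le C\sqrt{D(R)}$. Thus $|Q_r|\le C\sqrt{D(R)}$ whenever $\|r\|>R$. ∎

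## 3 A Limit on the Decay Rate

**Theorem 1.** *For the model (2), in Cases 1 and 2, every allowed transformation satisfies $\gamma(Y)\le\gamma_*$.*

We regard the first coordinate as time. At the Nyquist frequency of a transverse coordinate, two aliases decay in time at the same rate. This would force $1/S$ to have a double zero at a point where $S$ has at most a simple pole.

### 3.1 Representation of the Covariance

For $k\in\mathbb T^{d-1}$ define $\varepsilon(k)\ge0$ and $\omega(k)$ by
$$2\cosh\varepsilon(k)-2=m^2+\sum_j(2-2\cos k_j),\qquad\omega=n\varepsilon,$$
and put
$$b(k)=n^{1-d}\,\frac{H(-i\varepsilon(k),k)}{2\sinh\varepsilon(k)} .$$
The *aliases of* $p\in\mathbb T^{d-1}$ are the solutions of $nk=p$. For $n=\infty$ they are the points $k\in p+2\pi\mathbb Z^{d-1}$, and we put $\omega(k)=|k|$ and $b(k)=H(-i|k|,k)/(2|k|)$.

Write $\xi=(\xi_1,p)$, $w=e^{i\xi_1}$ and $S=\sum_jC_p(j)w^j$. In Case 2 we always take $p\ne0$.

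**Lemma 1.** *For each $p$ there are an integer $j_0$ and a finite complex measure $\nu_p$, compactly supported in $[0,1)$, such that*
$$C_p(j)=\int\lambda^{j-j_0}\,d\nu_p(\lambda)\qquad(j\ge j_0).$$
*For $0<\lambda<1$, the number $\lambda^{-j_0}\nu_p(\{\lambda\})$ is the sum of $b(k)$ over the aliases $k$ of $p$ with $e^{-\omega(k)}=\lambda$.*

**Proof:** For a linear transformation, integration over the first frequency gives, for large $j$,
$$C_p(j)=\sum_{k\text{ alias of }p}b(k)e^{-j\omega(k)}.\tag{4}$$
When $n=\infty$, $b$ grows at most exponentially, so the corresponding measure is finite for large $j_0$. This settles Case 2.

In Case 1, let $\zeta_s$ be the vector $(X_{ns+a})_{a\in B}$, orthonormalized by a fixed matrix. Expand $E[Y_s\mid X]$ in Hermite polynomials of $\zeta_s$. The coefficients are symmetric tensors $\psi_q$ with $\sum q!\,|\psi_q|^2<\infty$. For large $r$ the variables $W_0$ and $W_r$ are independent, so
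$$EY_0Y_r=\sum_{q\ge1}q!\,\langle\psi_q,K_r^{\otimes q}\psi_q\rangle,\qquad K_r=E\zeta_0\zeta_r^T.\tag{5}$$
Here $\|K_r\|\le1$ and $K_r$ decays exponentially. The terms of (5) are therefore absolutely summable in $q$ and $r$ jointly.

The covariance of $X$ is
$$EX_0X_{(j,x)}=\int\frac{e^{-|j|\varepsilon(k)-ix\cdot k}}{2\sinh\varepsilon(k)}\,dk .$$
Hence, for large $j$,
$$K_{(j,x)}=\int e^{-j\omega(k)-inx\cdot k}L(k)\,dk$$
with an analytic matrix function $L$. Take $j_0$ so large that this formula and (5) hold for $j\ge j_0$, and that $e^{-j_0\omega}\|L\|\le1$ everywhere.

Summing (5) against $e^{ix\cdot p}$ shows that the contribution of order $q$ to $C_p(j)$ is the average of
$$e^{-j\sum_i\omega(k_i)}\;q!\,\langle\psi_q,L(k_1)\otimes\dots\otimes L(k_q)\psi_q\rangle$$
over the set $\{n(k_1+\dots+k_q)=p\}$, with $k_i\in\mathbb T^{d-1}$. Push this forward by $\lambda=e^{-\sum\omega(k_i)}$. We obtain a representation of the required form, by a measure on $[0,e^{-\omega(0)}]$ of total variation at most $q!\,|\psi_q|^2$. Let $\nu_p$ be the sum of these measures.

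The term $q=1$ is (4). It remains to show that the terms $q\ge2$ have no atoms. The averaging set is a finite union of tori $\{\sum k_i=\text{const}\}$, and $\sum\varepsilon(k_i)$ is real analytic on each. Its level sets are null unless it is constant on one of them.

Suppose that it is. Fixing all but two variables shows that $\varepsilon(k)+\varepsilon(k'-k)$ is constant in $k$, for some $k'$. Now $\varepsilon(k)=\int\log P(y,k)\,dy$, and
$$\log P=-\log\theta-\sum_{l\ge1}\frac1l\Big(2\theta\sum_j\cos k_j\Big)^l .$$
So every Fourier coefficient of $\varepsilon$ at a frequency $x\neq0$ is strictly negative. Constancy would then give $1+e^{ix\cdot k'}=0$ for all $x\neq0$, which cannot hold for both $x$ and $2x$. ∎

### 3.2 Crossing of Two Aliases

**Proof of Theorem 1:** First we check that $b$ does not vanish on any open set. In Case 1, $b$ is analytic on $\mathbb T^{d-1}$. If it vanished identically, then $H$ would vanish on an open piece of the complex hypersurface $P=0$. Since $P$ is even, $h$ would share a factor with $P$, contrary to faithfulness. In Case 2, $b$ is analytic for $k\ne0$ and is nonzero for all small $k\neq0$.

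Suppose now that $\gamma(Y)>\gamma>\gamma_*$. Then $Q(w,p)$ is holomorphic in $w$ for $e^{-\gamma}<|w|<e^\gamma$, and $Q$ and $\partial_wQ$ are jointly continuous. By Lemma 1,
$$S(w,p)=\sum_{j<j_0}C_p(j)w^j+w^{j_0}\int\frac{d\nu_p(\lambda)}{1-\lambda w}.$$
This continues $S$ analytically from the unit circle to its exterior, slit along a ray contained in $(1,\infty)$. The identity $QS=1$ persists there for $|w|<e^\gamma$.

Let $w$ tend vertically to a point $w_0\in(1,e^\gamma)$. The ratio $(1-w/w_0)/(1-\lambda w)$ stays bounded uniformly in $\lambda\in[0,1]$. Dominated convergence gives
$$(1-w/w_0)\,S(w,p)\longrightarrow a=w_0^{j_0}\,\nu_p(\{1/w_0\}).$$
If $a\ne0$, it follows that
$$Q(w_0,p)=0,\qquad\partial_wQ(w_0,p)=-\frac1{aw_0}.\tag{6}$$

Let $p_*=(\pi,0,\dots,0)\in\mathbb T^{d-1}$. Among its aliases, $\omega$ is minimized at exactly two points. They are $\pm(\pi/n,0,\dots,0)$, or $\pm p_*$ if $n=\infty$, and the minimum is $\gamma_*$.

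Choose $p_i\to p_*$ so that the two corresponding aliases $k_i^\pm$ satisfy $b(k_i^\pm)\ne0$ and $\omega(k_i^+)\ne\omega(k_i^-)$. This is possible because these conditions fail only on a nowhere dense set. For large $i$, Lemma 1 shows that (6) applies at $w_i^\pm=e^{\omega(k_i^\pm)}$ with $a=b(k_i^\pm)$.

Thus $Q(\cdot,p_i)$ has two distinct zeros, both tending to $e^{\gamma_*}$. Consequently $\partial_wQ(e^{\gamma_*},p_*)=0$. But $b(k_i^+)$ is bounded, so by (6) the numbers $\partial_wQ(w_i^+,p_i)$ stay away from zero. This is a contradiction. ∎

**Remark:** If a transformation of (2) with $m>0$ is not faithful, then $P$ divides $h$, and the term $q=1$ in (5) vanishes for large $r$. The covariance of $Y$ is then $O(e^{-2\omega(0)|r|_\infty})$, whereas the subsampled field decays at rate $\omega(0)$. So Theorem 1 covers every local transformation that preserves the correlation length.

## 4 An Optimal Transformation

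Let $W$ be standard white noise, and consider the transformation of Bell and Wilson,
$$Y_s=n^{-d/2-1}\sum_{a\in\{0,\dots,n-1\}^d}X_{ns+a}+\sqrt\alpha\,W_s.\tag{7}$$
For $n=\infty$ the kernel is the indicator function of the unit cube. Put
$$\mu=n^2m^2,\qquad v_*=4n^2\sin^2\frac\pi{2n},\qquad M_*=\mu+v_*,$$
$$T_*=2\cosh\gamma_*-2,\qquad F=\frac{T_*}{M_*}-1,$$
with $\mu=0$ and $v_*=\pi^2$ when $n=\infty$. Note that $8\le v_*<10$.

**Theorem 2.** *For the model (2), in Cases 1 and 2, suppose that $\alpha_0<\alpha<\alpha_1$, where*
$$\alpha_0=\frac1{10}+\frac F{20},\qquad\alpha_1=\frac1{10}+\frac F{16}.$$
*Let $\delta=\min(\alpha-\alpha_0,\alpha_1-\alpha)$. Then the field (7) satisfies*
$$|Q_r|\le\delta^{-1}e^{-\gamma_*|r|_\infty},$$
*and hence $\gamma(Y)=\gamma_*$. For $\alpha=\frac1{10}+\frac F{18}$ we have $|\theta_r|\le452\,e^{-\gamma_*|r|_\infty}$.*

### 4.1 The Spectrum of the Block Averages

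Let $v(k)=n^2(2-2\cos k)$, or $v(k)=k^2$ if $n=\infty$. Define $T$ by
$$T\big(2n^2(\cosh\varepsilon-1)\big)=2\cosh n\varepsilon-2,$$
or by $T(M)=2\cosh\sqrt M-2$ if $n=\infty$. Then $T(M_*)=T_*$, and $T$ increases on $[-v_*,\infty)$. The expansion of the Chebyshev polynomials gives
$$T(M)=\sum_{j\ge1}c_jM^j,\qquad c_1=1,\qquad c_{j+1}=\frac{1-j^2/n^2}{(2j+1)(2j+2)}\,c_j.\tag{8}$$

Put $\tau(M)=T(M)/M$ and $\beta(M)=(T'(M)-1)/M$. Since $c_2\ge1/16$,
$$F=\tau(M_*)-1\ge M_*/16\ge1/2.\tag{9}$$

Fix a one-dimensional coarse frequency $\xi$, let $t=2-2\cos\xi$, and let $k$ run over the aliases of $\xi$. The zeros of $M\mapsto t+T(M)$ are the numbers $-v(k)$, so
$$\sum_k\frac1{M+v(k)}=\frac{T'(M)}{t+T(M)}.$$
The squared gain of the block average is $f(k)=t/v(k)$, extended by continuity. The last identity gives $\sum_kf(k)=1$ and
$$\Phi(t,M):=\sum_k\frac{f(k)}{M+v(k)}=\frac1M\Big(1-\frac{tT'}{t+T}\Big)=\frac{\tau-t\beta}{t+T}=-\beta+\frac{\tau T'}{t+T}.\tag{10}$$
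The rational expressions define $\Phi$ for complex $t$.

Now fix the transverse frequency $p=(p_2,\dots,p_d)\in[-\pi,\pi]^{d-1}$. Let $V_2,\dots,V_d$ be independent random variables, where $V_j$ takes the value $v(k)$ with probability $f(k)$ as $k$ runs over the aliases of $p_j$. Put $U=\sum_jV_j$. With $t=2-2\cos\xi_1$, the spectrum of (7) is
$$S(t)=\alpha+E\,\Phi(t,\mu+U).\tag{11}$$

The least value of $V_j$ is $v_j^0=v(p_j/n)$. If $|p_j|<\pi$, all its other values exceed $v_*$. We write $U^0=\sum_jv_j^0$.

### 4.2 Three Inequalities

The strip $|\mathrm{Im}\,\xi_1|<\gamma_*$ corresponds to an ellipse in the $t$ plane with major axis
$$I=(-T_*,\,T_*+4).$$
Lemma 2 controls $S$ at the right end of $I$. Lemmas 3 and 4 control it at the left end.

**Lemma 2.** *For all $M\ge0$, $\ \Phi(T_*+4,M)\ge-\alpha_0$.*

**Proof:** Put $t_+=T_*+4$. By (10) we must show that
$$\beta t_+-\tau\le\alpha_0(t_++T).\tag{12}$$
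The coefficient of $M^i$ in $\beta$ is $(i+2)c_{i+2}\le c_{i+1}/(4i+6)$. Also $i/(4i+6)\le(i+1)/20$ for every integer $i\ge0$. Comparing coefficients gives
$$\beta(0)\le\frac16,\qquad\beta'\le\frac{\tau'}{10},\qquad M\beta'\le\frac{T'}{20}.\tag{13}$$

Suppose first that $M\le M_*$. Put $x=\tau(M)-1\in[0,F]$ and $\lambda=M_*/F$, so that $0<\lambda\le16$ by (9). Then $\beta\le\frac16+\frac x{10}$ and $t_+=\lambda F(1+F)+4$. Convexity of $\tau$ gives $M\ge\lambda x$, and so $T\ge\lambda x(1+x)$. It therefore suffices to prove
$$(4+6x-3F)\big(\lambda F(1+F)+4\big)\le60(1+x)+3(2+F)\lambda x(1+x).$$

Both sides are affine in $\lambda$, and the inequality is clear at $\lambda=0$. At $\lambda=16$, with $y=F-x$, one quarter of the right side minus the left side equals
$$12(2+F)y^2-(36F+33)y+8F^2+20F+11 .$$
The discriminant of this quadratic is $33-72F-432F^2-384F^3$, which is negative by (9). This proves (12) on $[0,M_*]$.

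For $M\ge M_*$, (13) gives
$$(\beta t_+-\tau)'\le(t_+-10)\beta'\le\frac{T_*T'}{20M}\le\frac{1+F}{20}\,T'\le\alpha_0T' .$$
So (12) continues to hold. ∎

**Lemma 3.** *For $M\ge0$ with $M\ne M_*$,*
$$\Phi(-T_*,M)\le\frac{1+F}{M-M_*}+\frac F{28}.$$

**Proof:** Write
$$A(M)=\frac{T(M)-T_*}{M-M_*}=\sum_{i\ge0}a_iM^i,\qquad a_i=\sum_{l\ge0}c_{i+1+l}M_*^l .$$
Then $a_0=1+F$ and $\rho:=a_1/a_0=F/T_*$. Substituting $T'/(T-T_*)=1/(M-M_*)+A'/A$ in (10) gives
$$\Phi(-T_*,M)-\frac{1+F}{M-M_*}=T_*\,\frac{A'-\rho A}{MA}.\tag{14}$$

By (8), $a_{i+1}\le a_i/((2i+3)(2i+4))$. Since $(2i+3)(2i+4)\ge28i$ for integers $i$, we get $i\,a_{i+1}\le a_i/28$.

The ratios $c_{j+1}/c_j$ decrease in $j$, so $a_i\le c_{i+1}a_0$. As $a_i=c_{i+1}+M_*a_{i+1}$, it follows that $M_*a_{i+1}\le(1-1/a_0)a_i$. This says that $a_{i+1}\le\rho a_i$.

The constant term of $A'-\rho A$ is zero. For $i\ge1$ its coefficient of $M^i$ is
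$$(i+1)a_{i+1}-\rho a_i\le i\,a_{i+1}\le\frac{a_i}{28}\le\frac{\rho\,a_{i-1}}{28}.$$
Thus $A'-\rho A\le\rho MA/28$, and (14) is at most $T_*\rho/28=F/28$. The case $M=0$ follows by continuity. ∎

**Lemma 4.** *If $U^0<v_*$, then $E\,(U-v_*)^{-1}\le-1/v_*$.*

**Proof:** Condition on $V_2,\dots,V_{j-1}$, and put $c=V_2+\dots+V_{j-1}-v_*$. We claim that the conditional mean of $1/(c+V_j)$ is at most $1/c$.

If one of the conditioned variables is above its least value, then $c>0$ and the claim is clear.

Otherwise $-v_*\le c<-v_j^0\le0$. Let $t_j=2-2\cos p_j=-T(-v_j^0)$. Monotonicity of $T$ gives $t_j+T(c)<0$ and $T'(c)\ge0$. By (10), the conditional mean is
$$\frac1c\Big(1-\frac{t_jT'(c)}{t_j+T(c)}\Big)\le\frac1c .$$
Applying the claim for $j=d,d-1,\dots,2$ proves the lemma. ∎

### 4.3 Proof of Theorem 2

By (10) and (11), $S(t)$ is meromorphic with real poles at the values of $-T(\mu+U)$. It decreases strictly between poles, and $\mathrm{Im}\,S<0$ when $\mathrm{Im}\,t>0$. For $n=\infty$ the series converges locally uniformly off the poles, because $\Phi=O(1/M)$ for bounded $t$. Lemma 2 gives $S(T_*+4)\ge\delta$.

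We discard the null set of $p$ for which $U^0=v_*$. If $U^0>v_*$, there is no pole in $I$, and so $S>\delta$ on $I$.

If $U^0<v_*$, there is exactly one pole in $I$. Lemmas 3 and 4 give
$$S(-T_*)\le\alpha+\frac F{28}-\frac{1+F}{10}\le\alpha-\alpha_1\le-\delta .$$
Hence $S<-\delta$ on the part of $I$ to the left of the pole, and $S>\delta$ on the part to the right.

In both situations $Q=1/S$ is holomorphic across $I$ and maps $I$ into $J=(-1/\delta,1/\delta)$. It also maps the upper half plane into itself.

For $z$ in the upper half plane, let $\phi_I(z)$ and $\phi_J(z)$ be the angles that $I$ and $J$ subtend at $z$. The function $\phi_J\circ Q$ is bounded, nonnegative and harmonic, and it tends to $\pi$ on $I$. By the maximum principle, $\phi_J\circ Q\ge\phi_I$. The set $\{\phi_I>\pi/2\}$ is the half disc with diameter $I$, and likewise for $J$. After reflection in the real axis, we conclude that $|Q|<1/\delta$ on the disc with diameter $I$.

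This disc contains the ellipse with major axis $I$. Thus $Q$ is holomorphic and bounded by $1/\delta$ for $|\mathrm{Im}\,\xi_1|<\gamma_*$. Shifting the $\xi_1$ contour and integrating over $p$ gives $|Q_r|\le\delta^{-1}e^{-\gamma_*|r_1|}$. By symmetry the same holds for each coordinate. Theorem 1 now gives $\gamma(Y)=\gamma_*$.

Finally, at real frequencies $v(k)\ge t$, so $S\le\alpha+1/t$. Since $t\ge2$ on half of the torus, $Q_0\ge1/(2\alpha+1)$. For $\alpha=\frac1{10}+\frac F{18}$ we have $\delta=F/180$, and (9) gives
$$\frac{2\alpha+1}\delta=\frac{216}F+20\le452 .\qquad∎$$

### 4.4 Comparison with Other Transformations

**Corollary 1.** *For every $d\ge2$, the perfect Laplacian*
$$\frac1{Q(\xi)}=\frac16+\sum_{l\in\mathbb Z^d}\frac1{|\xi+2\pi l|^2}\prod_{j=1}^d\frac{2-2\cos\xi_j}{(\xi_j+2\pi l_j)^2}$$
*has decay rate exactly $\pi$. No transformation allowed in Case 2 with $n=\infty$ has a larger rate.*

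**Proof:** Here $F=(2\cosh\pi-2)/\pi^2-1=1.146\ldots$, so $\alpha_0<0.158$ and $\alpha_1>0.171$. Apply Theorems 1 and 2 with $\alpha=1/6$. ∎

This is the action (17) of [9] with $\kappa=2$. The exponent $3.44$ reported there describes the first few couplings, but it cannot be the asymptotic rate.

**Remarks:**

1. By Proposition 1, for $m>0$ the best exponential rate of the KL error $D(R)$, among faithful local transformations with positive spectrum, is exactly $2\gamma_*$.

2. For finite $n$ no external noise is needed. Let $e$ be the field obtained by filtering $X$ with $P$. Then $Ee_xX_y=\delta_{xy}$, and $e$ has only nearest neighbor correlations. With $a=(1,1,0,\dots,0)$, the variables $e_{ns}-e_{ns+a}$ are mutually uncorrelated and are uncorrelated with all block sums. After normalization they can serve as $W_s$ in (7). So a deterministic finite filter attains the optimum.

3. Plain block averaging is far from optimal. For $m=0$, $\alpha=0$ and $p=0$, (11) gives $S=1/t-(1-n^{-2})/6$. The zero of this function forces $\cosh\gamma(Y)\le3/(1-n^{-2})-1$. Table 1 gives the values.

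4. For subsampling at $m=0$ the rate tends to zero as $n$ grows. At $p=0$ the spectrum is proportional to $1/t+\sum_{k\ne0}T'(M_k)/(t+T(M_k))$, where $k$ runs over the aliases of $0$ and $M_k=\sum_jv(k_j)$. It vanishes somewhere in $(-1/\Theta,0)$, where
$$\Theta=\sum_{k\ne0}\frac{T'(M_k)}{T(M_k)}\ge\sum_{k\neq0}\frac1{2n\sinh\varepsilon(k)}\ge c\log n .$$
Hence $\gamma(Y)=O((\log n)^{-1/2})$.

| Factor $n$ | Optimal rate $\gamma_*$ | Upper bound for plain block averaging |
|---|---|---|
| 2 | 2.634 | 1.763 |
| 4 | 2.991 | 1.425 |
| 8 | 3.102 | 1.344 |
| $\infty$ | 3.142 | 1.317 |

Table 1: Decay rates at $m=0$, for any $d\ge2$, rounded to three decimals.

## 5 GMRFs of Arbitrary Order

We now allow any symbol $P$, any sublattice $\Lambda$ and any norm, and we measure distance in fine lattice units. Let $\|\cdot\|_*$ be the dual norm, and put
$$\Omega_\gamma=\{k\in\mathbb C^d/2\pi\mathbb Z^d:\|\mathrm{Im}\,k\|_*<\gamma\},\qquad Z_\gamma=\{k\in\Omega_\gamma:P(k)=0\}.$$
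A positive rate $\gamma(Y)$ is the supremum of the $\gamma$ for which $Q$ extends holomorphically to $\Omega_\gamma$.

Write $f^\#(k)=\overline{f(-\bar k)}$, so that $f=f^\#$ for a trigonometric polynomial with real coefficients. Let
$$u(k)=\prod_{g\in G\setminus\{0\}}P(k+g).$$
Define $\Gamma(P,\Lambda)$ as the supremum of the $\gamma$ for which there is a continuous function $\kappa:Z_\gamma\to\mathbb C\setminus\{0\}$ with
$$\kappa^\#=\kappa,\qquad\kappa(k)\kappa(-k)=u(k).\tag{15}$$

### 5.1 The Optimal Rate

**Theorem 3.** *Suppose that $P$ and $u$ have no common factor. Then the supremum of $\gamma(Y)$ over faithful linear transformations is $\Gamma(P,\Lambda)$.*

The domain $\Omega_\gamma$ is Stein, and so is its analytic subset $Z_\gamma$. We use three standard consequences of Cartan's Theorem B [6], [7], [8].

- **(S1)** A holomorphic function on $Z_\gamma$ extends holomorphically to $\Omega_\gamma$.
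- **(S2)** If $\Pi$ is holomorphic on $\Omega_\gamma$, every global section of the sheaf $\mathcal O/(\Pi)$ comes from a holomorphic function on $\Omega_\gamma$.
- **(S3)** If $\kappa$ is continuous and nowhere zero on $Z_\gamma$, then $\kappa e^\phi$ is holomorphic for some continuous $\phi$.

**Proof:** Put $\Pi=Pu$. By (3), $S=\Xi/\Pi$, where $\Xi$ is a $G$-invariant trigonometric polynomial with
$$\Xi\equiv|G|^{-1}Hu\pmod P.\tag{16}$$

*Upper bound.* For a faithful transformation, (16) shows that $\Xi$ is coprime to $P$. By invariance it is coprime to $\Pi$, so their common zeros have codimension at least two.

Let $0<\gamma<\gamma(Y)$. Then $Q\,\Xi=\Pi$ on $\Omega_\gamma$, so every zero of $\Xi$ there is a common zero. A nonempty zero set of $\Xi$ would have codimension one. Hence $\Xi$ has no zeros in $\Omega_\gamma$.

Since $\Xi>0$ on $\mathbb T^d$, onto which $\Omega_\gamma$ retracts, we can write $\Xi=e^f$ with $f$ even and $f^\#=f$. By (16), the function $\kappa=|G|^{1/2}e^{f/2}/h$ satisfies (15) on $Z_\gamma$. Thus $\gamma\le\Gamma$.

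*Choice of the filter.* Let $0<\gamma''<\gamma'<\gamma<\Gamma$, and let $\kappa$ satisfy (15) on $Z_\gamma$. Take $\phi$ from (S3). Both $\kappa e^\phi$ and $\kappa e^{\phi^\#}$ are holomorphic, so $\phi^\#-\phi$ is holomorphic. We may therefore replace $\phi$ by $(\phi+\phi^\#)/2$ and assume that $\phi=\phi^\#$.

Extend $1/(\kappa e^\phi)$ to $\Omega_\gamma$ by (S1), and average the extension with its image under $\#$. A sufficiently long Fourier partial sum $h$ has real coefficients and satisfies $|h\kappa e^\phi-1|<1/2$ on the closure of $Z_{\gamma'}$. Adding a small real constant makes $h$ coprime to $P$, since each irreducible factor of $P$ excludes at most one constant.

On $Z_{\gamma'}$ we now have $h\kappa=e^\chi$, with $\chi$ continuous and $\chi=\chi^\#$. Therefore
$$Hu=e^{\chi(k)+\chi(-k)}\quad\text{on }Z_{\gamma'}.\tag{17}$$

*Choice of the noise.* Let $\Xi_0$ be the numerator for this filter with $N=0$. Since $u\ne0$ on $Z_{\gamma'}$, the zero set of $\Pi$ in $\Omega_{\gamma'}$ is the disjoint union of the $G$-translates of $Z_{\gamma'}$. By (16) and (17), $\Xi_0$ has a continuous logarithm on this set that is $G$-invariant, even and $\#$-invariant.

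The local holomorphic branches of $\log\Xi_0$ with these values define a section of $\mathcal O/(\Pi)$. Lift it by (S2) to a holomorphic function $f$ on $\Omega_{\gamma'}$, and average $f$ over the symmetries. For each real $c$, the function
$$N_1=\frac{e^{f+c\Pi}-\Xi_0}\Pi$$
is holomorphic on $\Omega_{\gamma'}$ and has the same symmetries. Since $\Pi>0$ on $\mathbb T^d$, we have $N_1>0$ there when $c$ is large.

Let $N$ be a long symmetric Fourier partial sum of $N_1$. Then $N>0$ on $\mathbb T^d$, so $N$ is an admissible noise spectrum. Moreover $\Xi=\Xi_0+\Pi N$ is uniformly close to $e^{f+c\Pi}$ on the closure of $\Omega_{\gamma''}$, and so has no zeros there. Hence $Q=\Pi/\Xi$ is holomorphic on $\Omega_{\gamma''}$, and $\gamma(Y)\ge\gamma''$. ∎

### 5.2 Evaluation of the Optimal Rate

Define
$$\Gamma_+=\inf\{\|\mathrm{Im}\,k\|_*: P(k)=P(k+g)=0\text{ for some }g\in G\setminus\{0\}\},$$
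$$\Gamma_-=\inf\{\|\mathrm{Im}\,k\|_*: P(k)=0,\ P(k+g)\in(-\infty,0]\text{ for some }g\in G\setminus\{0\}\}.$$
Then, for every integer $\ell\ge1$,
$$\Gamma_-\le\Gamma(P^\ell,\Lambda)\le\Gamma_+.\tag{18}$$
The upper bound holds because (15) requires $u\ne0$. For the lower bound take $\kappa(k)=\prod_{g\ne0}P(k+g)^{\ell/2}$, with principal branches.

**Corollary 2.** *Let $P=m^2+\sum_ja_j(2-2\cos k_j)$ with $m>0$ and all $a_j>0$. Let $\Lambda=n\mathbb Z^d$ with $n\ge2$, and use the maximum norm in coarse units. The supremum of the rate over faithful linear transformations is $n\eta_*$, where $\eta_*>0$ solves*
$$a_{\max}(\cosh\eta_*-1)=\frac{m^2}2+a_{\min}\Big(1-\cos\frac\pi n\Big).$$

**Proof:** The symbol is irreducible and is not a unit multiple of any of its other $G$-translates, so Theorem 3 applies. We work in fine units, where the dual norm is $|\cdot|_1$.

Give a coordinate of greatest weight the value $i\eta_*$, give a different coordinate of least weight the values $\pm\pi/n$, and set the rest to zero. These two zeros of $P$ differ by an element of $G$. So $\Gamma_+\le\eta_*$.

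If $k=x+i\eta$ with $|\eta|_1<\eta_*$, then
$$\tfrac12\mathrm{Re}\,P(k)\ge\frac{m^2}2+\sum_ja_j(1-\cos x_j)-a_{\max}(\cosh|\eta|_1-1)>a_{\min}\Big[\sum_j(1-\cos x_j)-\Big(1-\cos\frac\pi n\Big)\Big].$$
Thus $\mathrm{Re}\,P(k)\le0$ forces $|x_j|<\pi/n$ for all $j$. This cannot hold for both $k$ and $k+g$, so $\Gamma_-\ge\eta_*$. ∎

For the last result, let $P_0\ge0$ be an even trigonometric polynomial that vanishes on $\mathbb T^d$ only at $0$. Assume that $P_0(k)=|k|^2+O(|k|^4)$ for some Euclidean norm $|\cdot|$ on frequencies, and measure distance in its dual norm. Let $k_\Lambda$ be the *Nyquist radius* of $\Lambda$, that is, half the length of the shortest nonzero vector of the reciprocal lattice $\{b:b\cdot\Lambda\subset2\pi\mathbb Z\}$.

**Corollary 3.** *Fix $\mu>0$ and an integer $\ell\ge1$, and let $P_n=\mu/n^2+P_0$. Then*
$$\lim_{n\to\infty}n\,\Gamma(P_n^\ell,n\Lambda)=\sqrt{\mu+k_\Lambda^2}.$$
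*If each $P_n$ is coprime to its aliases, this is the limit of the suprema of the rate, in coarse units, over faithful linear transformations.*

**Proof:** Let $\gamma<\sqrt{\mu+k_\Lambda^2}$. Suppose that $k=x+i\eta$ satisfies $|\eta|\le\gamma/n$ and $\mathrm{Re}\,P_n(k)\le0$. Since $\mathrm{Re}\,P_0(k)=P_0(x)+O(n^{-2})$, the point $x$ has a representative of size $O(1/n)$. For this representative,
$$0\ge n^2\,\mathrm{Re}\,P_n(k)=\mu+|nx|^2-|n\eta|^2+o(1).$$
So $|nx|<k_\Lambda$ for large $n$. Two such points cannot differ by a nonzero alias of $n\Lambda$. Hence $n\Gamma_-\ge\gamma$ for large $n$.

For the other direction, let $b$ be a shortest reciprocal vector and let $e$ be a unit vector orthogonal to it. On the complex plane spanned by $b$ and $e$, the two functions $\zeta\mapsto n^2P_n((\zeta\pm b/2)/n)$ converge locally uniformly to
$$\mu+\langle\zeta\pm b/2,\ \zeta\pm b/2\rangle,$$
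where $\langle\cdot,\cdot\rangle$ is the bilinear form of $|\cdot|$. The limits vanish together at $\zeta=i\sqrt{\mu+k_\Lambda^2}\,e$, and their gradients there are independent. The two functions therefore have common zeros converging to this point. Hence $\limsup n\Gamma_+\le\sqrt{\mu+k_\Lambda^2}$, and (18) completes the proof. ∎

**Remarks:**

1. In the setting of Corollary 3, the best sampling lattice of a given density is the one whose reciprocal lattice packs spheres most densely. This is the criterion of Petersen and Middleton for band limited functions [18], although the fields here are not band limited.

2. Unlike Theorem 2, the construction in Theorem 3 does not control the size of the filter or the prefactor. We do not claim that its supremum is attained.

## 6 Summary

We have determined how nearly Markov a scalar, locally computed coarse version of the isotropic first order GMRF can be. The best decay rate is (1). It holds among all faithful local transformations at positive mass, and among linear transformations with $h(0)\neq0$ at zero mass. The limit arises from the crossing of two aliases at the Nyquist frequency, and block averaging with white noise attains it.

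For higher order symbols that are coprime to their aliases, the supremum over faithful linear transformations is the factorization threshold $\Gamma$. We have not settled whether that supremum is always attained, or whether nonlinear transformations can exceed it for such models.

## References

[1] T. L. Bell and K. G. Wilson, "Finite-Lattice Approximations to Renormalization Groups," *Phys. Rev. B*, Vol. 11, pp. 3431–3444, 1975.

[2] C. Bertoni and J. M. Renes, "Minimizing Couplings in Renormalization by Preserving Short-Range Mutual Information," arXiv:2107.00990, 2021.

[3] W. Bietenholz, "Perfect Scalars on the Lattice," arXiv:hep-lat/9911015, 1999.

[4] W. Dybalski, A. Stottmeister, and Y. Tanimoto, "Lattice Green Functions for Pedestrians: Exponential Decay," arXiv:2303.10754, 2023.

[5] K. Gawędzki and A. Kupiainen, "A Rigorous Block Spin Approach to Massless Lattice Theories," *Comm. Math. Phys.*, Vol. 77, pp. 31–64, 1980.

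[6] H. Grauert, "Holomorphe Funktionen mit Werten in komplexen Lieschen Gruppen," *Math. Ann.*, Vol. 133, pp. 450–472, 1957.

[7] H. Grauert and R. Remmert, *Theory of Stein Spaces*, Springer, 1979.

[8] R. C. Gunning and H. Rossi, *Analytic Functions of Several Complex Variables*, Prentice-Hall, 1965.

[9] P. Hasenfratz and F. Niedermayer, "Perfect Lattice Action for Asymptotically Free Theories," *Nucl. Phys. B*, Vol. 414, pp. 785–814, 1994.

[10] M. Hauck, C. Ma, and D. Peterseim, "Local Approximation of $A$-Harmonic Functions and the Super-Localization Conjecture," arXiv:2610.25230, 2026.

[11] M. Koch-Janusz and Z. Ringel, "Mutual Information, Neural Networks and the Renormalization Group," *Nature Physics*, Vol. 14, pp. 578–582, 2018.

[12] W. Kohn, "Analytic Properties of Bloch Waves and Wannier Functions," *Phys. Rev.*, Vol. 115, pp. 809–821, 1959.

[13] S. Krishnamachari and R. Chellappa, "Multiresolution Gauss Markov Random Field Models," Tech. Rep. CS-TR-3393, University of Maryland.

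[14] S. Lakshmanan and H. Derin, "Gaussian Markov Random Fields at Multiple Resolutions," in *Markov Random Fields: Theory and Applications*, pp. 131–157, Academic Press, 1993.

[15] P. M. Lenggenhager, D. E. Gökmen, Z. Ringel, S. D. Huber, and M. Koch-Janusz, "Optimal Renormalization Group Transformation from Information Theory," *Phys. Rev. X*, Vol. 10, 011037, 2020.

[16] H. Owhadi, "Multigrid with Rough Coefficients and Multiresolution Operator Decomposition from Hierarchical Information Games," *SIAM Review*, Vol. 59, pp. 99–149, 2017.

[17] P. Pérez and F. Heitz, "Restriction of a Markov Random Field on a Graph and Multiresolution Statistical Image Modeling," *IEEE Trans. Inform. Theory*, Vol. 42, pp. 180–190, 1996.

[18] D. P. Petersen and D. Middleton, "Sampling and Reconstruction of Wave-Number-Limited Functions in N-Dimensional Euclidean Spaces," *Information and Control*, Vol. 5, pp. 279–323, 1962.

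[19] F. Schäfer, T. J. Sullivan, and H. Owhadi, "Compression, Inversion, and Approximate PCA of Dense Kernel Matrices at Near-Linear Computational Complexity," *Multiscale Model. Simul.*, Vol. 19, pp. 688–730, 2021.
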